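\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=magenta]{hyperref}

\setlist[enumerate]{label={(\roman*)},topsep=3pt}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Hi}{\mathcal{X}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title{\sffamily\bfseries A short proof that the reduced product space reformulation preserves regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

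\begin{document}
\maketitle

\begin{abstract}
A feasibility problem with $r$ sets in a Euclidean space can be rewritten as a problem with two sets in the product of $r-1$ copies of that space. Campoy proved that super-regularity, linear regularity and strong regularity carry over to the new sets, which yields local linear convergence of parallel projection methods. In this note we give a short, self-contained proof of that theorem. The calculus of projectors and normal cones for intersections, on which the original argument is built, is replaced by the Pythagorean identity for the arithmetic mean. The same identity also gives a smaller constant of linear regularity on a larger ball.

\paragraph{\small MSC\,2020:} 49J52 $\cdot$ 49M27 $\cdot$ 65K10 $\cdot$ 90C30
\end{abstract}

\section{Introduction}

Given $r\geq 2$ subsets $C_1,\ldots,C_r$ of a Euclidean space $\Hi$, the associated \emph{feasibility problem} is
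\begin{equation}\label{eq:FP}
\text{Find}\quad x^*\in C:=C_1\cap C_2\cap\cdots\cap C_r.
\end{equation}
Several projection methods, notably the \emph{Douglas--Rachford algorithm}~\cite{DR56,LM79}, are designed for two sets. The classical way of applying them to \eqref{eq:FP} is \emph{Pierra's product space reformulation}~\cite{Pierra}, which produces a two-set problem in $\Hi^r$. Campoy~\cite{campoy22} showed that one copy of $\Hi$ can be saved while keeping the projectors computable. In his reformulation the two sets lie in $\Hi^{r-1}$: they are the product $\bs B$ of the first $r-1$ sets and the diagonal copy $\bs K$ of the last one.

Without convexity, local linear convergence of projection methods is obtained from regularity assumptions on the sets and on the way they meet; see, e.g.,~\cite{DP18,HL13,KLT18,LLM09}. One therefore needs to know that these assumptions survive the reformulation. For Pierra's construction we refer to~\cite{DDHT21,LLM09}. For the reduced one, the main theorem of Campoy~\cite[Theorem~3.4]{campoy23} states that super-regularity, linear regularity and strong regularity are all preserved. His proof, the only one we know of, regards $\bs K$ as the intersection of $C_r^{r-1}$ with the diagonal. From a formula for the projector onto such an intersection~\cite[Lemma~2.10]{campoy22}, it derives a rule for the normal cone~\cite[Lemma~2.5]{campoy23}. This rule is combined with the normal cones to products and to the diagonal~\cite[Lemma~3.3]{campoy23}, and each normal to $\bs K$ is then split into two orthogonal components. Linear regularity is handled by a separate chain of distance estimates.

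The purpose of this note is to prove the full theorem without that machinery. We regard $\bs K$ as an image of $C_r$ and go back to $\Hi$ by taking arithmetic means. The mean is linear and sends projections onto $\bs K$ to projections onto $C_r$, so it sends normals to normals. Nothing else about the normal cone to $\bs K$ is needed. The identity behind this observation also settles linear regularity, because $\bs B\cap\bs K$ is itself a diagonal copy, that of $C$. Our proof starts from the definitions and invokes no result from the literature. Its ingredients are classical, and they are credited in Remark~\ref{rem:credit}.

The note is organized in four further sections. Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} describes the reformulation and contains the whole proof. Section~\ref{sec:applic} recovers the consequence for projection algorithms, and Section~\ref{sec:conc} concludes.

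\section{Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $\Hi$, and we set $\N:=\{0,1,2,\ldots\}$ and $\Ball(x;\delta):=\{y\in\Hi:\|y-x\|\leq\delta\}$.

\subsection{Projection mapping and normal cone}

The \emph{distance function} and the \emph{projector} of a set $S\subseteq\Hi$ are
$$d_S(x):=\inf_{c\in S}\|x-c\|\quad\text{and}\quad P_S(x):=\{p\in S:\|x-p\|=d_S(x)\},$$
with the convention $d_\emptyset\equiv+\infty$.

\begin{definition}\label{def:normal}
A vector $u$ belongs to the \emph{(limiting) normal cone} $N_S(z)$ if $z\in S$ and
\begin{equation}\label{eq:normal}
u=\lim_{k\to\infty}\tau_k(x_k-p_k)\quad\text{for some }\tau_k\geq0,\ x_k\to z\text{ and }p_k\in P_S(x_k).
\end{equation}
\end{definition}

\subsection{Regularity of sets}

\begin{definition}[Super-regularity]
A set $S\subseteq\Hi$ is \emph{super-regular} at $\bar x\in S$ if each $\varepsilon>0$ admits a $\delta>0$ with
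\begin{equation}\label{eq:super}
\langle u,y-z\rangle\leq\varepsilon\|u\|\|y-z\|,\quad\forall y,z\in S\cap\Ball(\bar x;\delta),\ \forall u\in N_S(z).
\end{equation}
\end{definition}

\begin{definition}[Regularity of a family]
Let $\bar x\in\Hi$. A family $\{C_1,\ldots,C_r\}$ with intersection $C$ is
\begin{enumerate}
\item \emph{linearly regular} around $\bar x$ if, for some $\kappa\geq0$ and $\delta>0$,
\begin{equation}\label{eq:linear}
d_C(z)\leq\kappa\max_{1\leq i\leq r}d_{C_i}(z),\quad\forall z\in\Ball(\bar x;\delta);
\end{equation}
\item \emph{strongly regular} at $\bar x$ if, for all $u_1\in N_{C_1}(\bar x),\ldots,u_r\in N_{C_r}(\bar x)$,
\begin{equation}\label{eq:strong}
u_1+\cdots+u_r=0\quad\Longrightarrow\quad u_1=\cdots=u_r=0.
\end{equation}
\end{enumerate}
\end{definition}

The next result, due to Dao and Phan, concerns the \emph{generalized Douglas--Rachford (gDR)} algorithm. It is used only in Section~\ref{sec:applic}. We write $P_S^\lambda:=(1-\lambda)\Id+\lambda P_S$, and we say that $x_k\to x^*$ \emph{$R$-linearly} if $\|x_k-x^*\|\leq\gamma\eta^k$ for some $\gamma>0$, some $\eta\in[0,1[$ and all $k\in\N$.

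\begin{fact}[Local linear convergence of gDR]\label{fact:gDR}
Let $S_1,S_2\subseteq\Hi$ be closed and super-regular at $w\in S_1\cap S_2$, and let $\lambda,\mu\in{]0,2]}$ and $\alpha\in{]0,1[}$. Assume that $\{S_1,S_2\}$ is strongly regular at $w$, or that it is linearly regular around $w$ and $\min\{\lambda,\mu\}<2$. Then every sequence with
$$x_{k+1}\in(1-\alpha)x_k+\alpha P_{S_2}^\mu\big(P_{S_1}^\lambda(x_k)\big),\quad\forall k\in\N,$$
and with $x_0$ close enough to $w$ converges $R$-linearly to a point of $S_1\cap S_2$.
\end{fact}
\begin{proof}
This is contained in~\cite[Corollary~5.12]{DP18}.
\end{proof}

\section{Regularity under the reduced product space reformulation}\label{sec:main}

Put $m:=r-1$ and give $\Hi^m$ the inner product $\langle\bs x,\bs y\rangle:=\sum_{i=1}^m\langle x_i,y_i\rangle$, where $x_i$ denotes the $i$th coordinate of $\bs x$. The \emph{diagonal embedding} $\bs j:\Hi\to\Hi^m$ and the \emph{mean} $M:\Hi^m\to\Hi$ are the linear maps
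$$\bs j(x):=(x,\ldots,x)\quad\text{and}\quad M\bs x:=\frac1m\sum_{i=1}^m x_i.$$
The reformulation of~\cite{campoy22} replaces $C_1,\ldots,C_r$ by the two sets
\begin{equation}\label{eq:sets}
\bs B:=C_1\times\cdots\times C_m\quad\text{and}\quad\bs K:=\bs j(C_r),
\end{equation}
whose intersection is $\bs B\cap\bs K=\bs j(C)$.

The coordinates of $\bs x-\bs j(M\bs x)$ add up to zero, so this vector is orthogonal to $\bs j(M\bs x-c)$ for every $c\in\Hi$. This gives the identity on which the proof rests:
\begin{equation}\label{eq:pyth}
\|\bs x-\bs j(c)\|^2=\|\bs x-\bs j(M\bs x)\|^2+m\|M\bs x-c\|^2,\quad\forall\bs x\in\Hi^m,\ \forall c\in\Hi.
\end{equation}

\begin{lemma}\label{lem:normals}
The sets in \eqref{eq:sets} have the following properties.
\begin{enumerate}
\item If $\bs u\in N_{\bs B}(\bs z)$, then $u_i\in N_{C_i}(z_i)$ for $i=1,\ldots,m$.\label{lem:B}
\item If $\bs u\in N_{\bs K}(\bs j(z))$, then $\sum_{i=1}^m u_i\in N_{C_r}(z)$.\label{lem:K}
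\end{enumerate}
\end{lemma}
\begin{proof}
The sum $\sum_{i=1}^m\|x_i-c_i\|^2$ is minimized over $\bs c\in\bs B$ term by term, and on the right of \eqref{eq:pyth} only the last term depends on $c$. Hence
\begin{equation}\label{eq:proj}
P_{\bs B}(\bs x)=P_{C_1}(x_1)\times\cdots\times P_{C_m}(x_m)\quad\text{and}\quad P_{\bs K}(\bs x)=\bs j\big(P_{C_r}(M\bs x)\big).
\end{equation}
Write $\bs u=\lim_k\tau_k(\bs x_k-\bs p_k)$ as in \eqref{eq:normal}. Taking $i$th coordinates in case~\ref{lem:B} and means in case~\ref{lem:K}, we obtain, respectively,
\begin{align*}
u_i&=\lim_{k\to\infty}\tau_k(x_{i,k}-p_{i,k}),&&\text{with }x_{i,k}\to z_i\text{ and }p_{i,k}\in P_{C_i}(x_{i,k}),\\
\sum_{i=1}^m u_i&=\lim_{k\to\infty}m\tau_k(M\bs x_k-M\bs p_k),&&\text{with }M\bs x_k\to z\text{ and }M\bs p_k\in P_{C_r}(M\bs x_k).
\end{align*}
Both limits are of the form \eqref{eq:normal}.
\end{proof}

We can now prove the main result.

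\begin{theorem}[{Campoy~\cite[Theorem~3.4]{campoy23}}]\label{th:reg}
For nonempty closed sets $C_1,\ldots,C_r\subseteq\Hi$, the sets $\bs B$ and $\bs K$ in \eqref{eq:sets} satisfy the following.
\begin{enumerate}
\item $\bs B$ is super-regular at $\bar{\bs x}:=(\bar x_1,\ldots,\bar x_m)$ whenever $C_i$ is super-regular at $\bar x_i\in C_i$ for $i=1,\ldots,m$.\label{th:I}
\item $\bs K$ is super-regular at $\bar{\bs x}:=\bs j(\bar x)$ whenever $C_r$ is super-regular at $\bar x\in C_r$.\label{th:II}
\item $\{\bs B,\bs K\}$ is linearly regular around $\bs j(\bar x)$ whenever $\{C_1,\ldots,C_r\}$ is linearly regular around $\bar x\in\Hi$.\label{th:III}
\item $\{\bs B,\bs K\}$ is strongly regular at $\bs j(\bar x)$ whenever $\{C_1,\ldots,C_r\}$ is strongly regular at $\bar x\in\Hi$.\label{th:IV}
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{th:I} and \ref{th:II}: Let $\bs S$ be $\bs B$ or $\bs K$, respectively. Given $\varepsilon>0$, choose $\delta>0$ so that \eqref{eq:super} holds for each of the sets in the hypothesis, at its reference point. Let $\bs y,\bs z\in\bs S\cap\Ball(\bar{\bs x};\delta)$ and $\bs u\in N_{\bs S}(\bs z)$. The coordinates of $\bs y$ and $\bs z$ are within $\delta$ of those of $\bar{\bs x}$, so \eqref{eq:super} applies to the normals provided by Lemma~\ref{lem:normals}. In case~\ref{th:I} it gives
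$$\langle\bs u,\bs y-\bs z\rangle=\sum_{i=1}^m\langle u_i,y_i-z_i\rangle\leq\varepsilon\sum_{i=1}^m\|u_i\|\|y_i-z_i\|.$$
In case~\ref{th:II}, where $\bs y=\bs j(y)$ and $\bs z=\bs j(z)$, together with the triangle inequality it gives
$$\langle\bs u,\bs y-\bs z\rangle=\Big\langle\sum_{i=1}^m u_i,\,y-z\Big\rangle\leq\varepsilon\sum_{i=1}^m\|u_i\|\|y-z\|.$$
By the Cauchy--Schwarz inequality, both right-hand sides are at most $\varepsilon\|\bs u\|\|\bs y-\bs z\|$.

\ref{th:III}: Take $\kappa$ and $\delta$ from \eqref{eq:linear}, let $\bs z\in\Ball(\bs j(\bar x);\sqrt m\,\delta)$, and set
$$a:=M\bs z\quad\text{and}\quad\rho:=\max\{d_{\bs B}(\bs z),d_{\bs K}(\bs z)\}.$$
We use \eqref{eq:pyth} with $\bs x=\bs z$. The choice $c=\bar x$ shows that $a\in\Ball(\bar x;\delta)$. The infimum over $c\in C_r$ shows that $\|\bs z-\bs j(a)\|\leq\rho$ and $d_{C_r}(a)\leq\rho$. For $i\leq m$ we then have
$$d_{C_i}(a)\leq\|z_i-a\|+d_{C_i}(z_i)\leq\|\bs z-\bs j(a)\|+d_{\bs B}(\bs z)\leq2\rho.$$
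Thus $d_C(a)\leq2\kappa\rho$ by \eqref{eq:linear}, and the infimum over $c\in C$ in \eqref{eq:pyth} yields
\begin{equation}\label{eq:constant}
d^2_{\bs B\cap\bs K}(\bs z)=\|\bs z-\bs j(a)\|^2+m\,d_C^2(a)\leq(1+4m\kappa^2)\,\rho^2.
\end{equation}

\ref{th:IV}: Let $\bs v\in N_{\bs B}(\bs j(\bar x))$ and $\bs w\in N_{\bs K}(\bs j(\bar x))$ satisfy $\bs v+\bs w=0$. The $r$ vectors $v_1,\ldots,v_m$ and $\sum_{i=1}^m w_i$ add up to zero, and by Lemma~\ref{lem:normals} they are normal at $\bar x$ to $C_1,\ldots,C_m$ and $C_r$, respectively. Hence $\bs v=0$ by \eqref{eq:strong}, and $\bs w=-\bs v=0$.
\end{proof}

\begin{remark}[Constants]
By \eqref{eq:constant}, the pair $\{\bs B,\bs K\}$ is linearly regular with constant $\sqrt{1+4m\kappa^2}$ on a ball of radius $\sqrt m\,\delta$. The proof in~\cite{campoy23} gives the constant $1+2\kappa\sqrt m$ on a ball of half that radius.
\end{remark}

\begin{remark}[Origin of the ingredients]\label{rem:credit}
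The formulas \eqref{eq:proj} appear in~\cite[Proposition~4.3]{campoy22}. The inclusions in Lemma~\ref{lem:normals} are also known: they are weaker than the equalities in~\cite[Lemma~3.3]{campoy23}, and they are instances of the general rules for products~\cite[Proposition~1.2]{MorI} and for images~\cite[Theorem~6.43]{RW98}. Normals to a set contained in a subspace are analyzed, by projecting onto that subspace, in~\cite[Theorem~3.5]{BLPW13}. The computation for item~\ref{th:I} is that of~\cite[Proposition~3.1(a)]{DDHT21}, and adding up the coordinates in item~\ref{th:IV} is the final step of the proof in~\cite{campoy23}. For item~\ref{th:III}, that proof also evaluates \eqref{eq:linear} at the mean, while the use of Pythagoras' theorem to extend linear regularity beyond a subspace occurs in~\cite[Proposition~2.5]{DP18}. Our contribution is only the shorter route, in which one identity and two inclusions suffice, and neither the set $C_r^{r-1}$ nor a decomposition of normals is needed.
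\end{remark}

\begin{remark}[Normal cones]
Two points may help the reader who compares the proofs.
\begin{enumerate}
\item Definition~\ref{def:normal} has the usual outward sign, whereas \cite[Definition~2.4]{campoy23} is printed with the difference in \eqref{eq:normal} reversed. The proofs of Lemma~\ref{lem:normals} and Theorem~\ref{th:reg} are valid with either sign.
\item The rule we have bypassed, \cite[Lemma~2.5]{campoy23}, asserts that $N_{S\cap D}(x)=(N_S(x)\cap D)+D^\perp$ for a closed set $S$ and a subspace $D$ such that $P_S(d)\cap D\neq\emptyset$ for all $d\in D$. In this generality the inclusion ``$\supseteq$'' can fail. Indeed, let $S$ be the union of the two coordinate axes of $\Rr^2$, let $D$ be one of them and let $x=0$. Then $N_S(0)=S$, so the right-hand side is $\Rr^2$, while the left-hand side is $D^\perp$. This does not affect the main theorem of~\cite{campoy23}, whose proof needs only ``$\subseteq$''.
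\end{enumerate}
\end{remark}

\section{Application to projection algorithms}\label{sec:applic}

For completeness, we recall how the local convergence statement of~\cite[Theorem~4.1]{campoy23} follows from Theorem~\ref{th:reg}. The deduction is the one given there.

\begin{theorem}[Local linear convergence of the parallel gDR algorithm]
Let $C_1,\ldots,C_r\subseteq\Hi$ be closed and super-regular at $\bar x\in C$, and let $\lambda,\mu\in{]0,2]}$ and $\alpha\in{]0,1[}$. Assume that $\{C_1,\ldots,C_r\}$ is strongly regular at $\bar x$, or that it is linearly regular around $\bar x$ and $\min\{\lambda,\mu\}<2$. For $k\in\N$ and $i=1,\ldots,m$, let
\begin{equation}\label{eq:iter}
\begin{aligned}
p_k&\in P_{C_r}\Big(\frac{x_{1,k}+\cdots+x_{m,k}}{m}\Big),\\
x_{i,k+1}&\in(1-\alpha)x_{i,k}+\alpha P_{C_i}^\mu\big((1-\lambda)x_{i,k}+\lambda p_k\big).
\end{aligned}
\end{equation}
If $x_{1,0},\ldots,x_{m,0}$ are close enough to $\bar x$, then the $m$ sequences $\{x_{i,k}\}_{k\in\N}$ converge $R$-linearly to a common limit $x^*\in C$.
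\end{theorem}
\begin{proof}
By \eqref{eq:proj} and \eqref{eq:iter}, the points $\bs x_k:=(x_{1,k},\ldots,x_{m,k})$ satisfy
$$\bs x_{k+1}\in(1-\alpha)\bs x_k+\alpha P_{\bs B}^\mu\big(P_{\bs K}^\lambda(\bs x_k)\big).$$
The sets $S_1:=\bs K$ and $S_2:=\bs B$ are closed, and by Theorem~\ref{th:reg} they meet the assumptions of Fact~\ref{fact:gDR} at $\bs j(\bar x)$. Therefore $\bs x_k$ converges $R$-linearly to a point of $\bs B\cap\bs K=\bs j(C)$, and the claim follows by taking coordinates.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have proved from the definitions that the reduced product space reformulation preserves super-regularity, linear regularity and strong regularity. The first and the third property depend only on the fact that the coordinate maps and the mean send projections to projections, and hence normals to normals. The second follows by taking infima in the Pythagorean identity for the mean. In particular, no calculus for intersections of sets is needed to transfer the local convergence theory of two-set methods to their parallel versions.

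\end{document}
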